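# Few Predictions, Long Horizons: Compact Outcome-Predictive Representations for Gridworlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-Predictive State Representations (OPSRs) describe a state by what every action sequence would bring about, so their size is exponential in their horizon. We ask how many of these sequences can be discarded if the selection may not depend on the task. We study deterministic planar gridworlds with at most $N$ cells and one absorbing goal, where reaching the goal is the only outcome. We show that polynomially many sequences, of roughly quadratic length, induce exactly the same state abstraction as the full OPSR. We then show that long sequences are unavoidable. A selection that supports optimal behavior in all these tasks needs $2^{\Omega(N)}$ sequences if its horizon is $O(N)$. It needs horizon $\Omega(N^{1.72})$ if its size is polynomial, and it needs $\Omega(N)$ sequences at any horizon.

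## 1 Introduction

Someone who wakes up in a dark house can describe where they are by what their movements would achieve: three steps ahead and one to the left would find the light switch. Nobody keeps such an answer for every conceivable walk. A modest stock of answers seems to be enough, although it is not obvious which questions they should answer.

Vereecken, Dickens and Russo (2026) turn this kind of description into a mechanism for transfer. Their *Outcome-Predictive State Representation* (OPSR) lists the expected outcomes of all action sequences. Every task is asked the same questions, so states of different tasks can be matched by comparing answers. The difficulty is size. Their domain of six-cell gridworlds already uses 5460 features to describe 370 abstract states. They respond by shortening the sequences, which loses information, and suggest limiting the predictions as a route to tractability.

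This paper asks how far that route leads in the same domain: deterministic gridworlds with one absorbing goal, now with up to $N$ cells. We consider *test sets*, which are task-independent selections of action sequences (Section 2). We show that $O(N^{10}\log N)$ sequences of length $O(N^2\log N)$ lose nothing (Section 3). We then construct winding corridors that limit every possible selection (Section 4). Together, the results show that for any horizon $k\ge 2N$, the least number $s(N,k)$ of sequences that lose nothing satisfies

$$
c\,N\Big(\frac Nk\Big)^{1.39}-1\;\le\;\log_2 s(N,k)\;\le\; c'\Big(N\cdot\frac Nk+\log N\Big),
$$

where $c,c'>0$ are absolute constants. A lossless OPSR therefore becomes small only when its horizon becomes *long*. Section 5 places these results among earlier work, and Section 6 describes the gaps that remain. Proofs are collected in Appendix A.

## 2 General Framework

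This section fixes the domain and says what it means to discard predictions without loss.

### 2.1 Gridworlds and Outcomes

**Definition 1 (gridworld).** A *gridworld* is a finite set of cells $G\subset\mathbb Z^2$ that contains the *goal* $0$. Its other cells are its *states*. The action set is $\mathcal A=\{\pm e_1,\pm e_2\}$. Action $a$ takes state $x$ to $xa=x+a$ if $x+a\in G$. Otherwise the action is *blocked* and $xa=x$. The goal is absorbing.

Entering the goal gives outcome and reward $1$, and all other transitions give $0$. Rewards are discounted, so optimal policies follow shortest paths. A state is *solvable* if the goal can be reached from it.

For an action sequence $u$, write $xu$ for the cell reached from $x$. Let $\tau(x,u)$ be the step at which the goal is entered, or $\infty$ if it is not entered. This number encodes the whole outcome sequence. Two states, possibly of different gridworlds, are thus *outcome equivalent* when $\tau(x,u)=\tau(y,u)$ for all $u$.

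### 2.2 Test Sets

**Definition 2 (test set).** A *test* is a finite action sequence. It *separates* two states if it gives them different values of $\tau$. A finite set $T$ of tests induces the state abstraction

$$\phi_T(x)=(\tau(x,u))_{u\in T}.$$

The *size* of $T$ is $|T|$, and its *horizon* is the length of its longest test.

The OPSR of horizon $k$ corresponds to $T=\mathcal A^k$. In general, the number of binary features is at most the size times the horizon.

**Definition 3 (complete, control-preserving).** Consider all gridworlds with at most $N$ cells. A test set $T$ is

1. *complete for $N$* if it separates any two of their states that are not outcome equivalent;
2. *control-preserving for $N$* if each of them has an optimal policy that depends on the state only through $\phi_T$.

A complete test set identifies exactly the same states as the full OPSR, within and across tasks, so it has the same transfer cover. It is also control-preserving, because equivalent states have the same shortest action sequences to the goal. Preserving control is a weak requirement, since the policy may be chosen anew for each task. We prove our upper bound for complete sets and our lower bounds for control-preserving ones.

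**Example 1.** Let $o$ be a dead end whose only neighbor $o'$ lies to its right, and let the corridor continue upward from $o'$. The two states need different actions. Yet if a test returns the agent that started at $o'$ to $o$, it has merged that agent with the one that started at $o$. Nothing the test does afterwards can separate them.

## 3 Test Sets That Transfer

A random action sequence finds the goal in polynomial time. Example 1 shows why this is not enough: bumping into obstacles can erase a difference before the goal reports it. This can be fatal even when every move that does not enter the goal can be undone.

**Example 2.** Consider a task, not a gridworld, with states $(i,b)\in\{0,\dots,n\}\times\{0,1\}$, goal $(n,0)$ and a secret $w\in\{0,1\}^n$. Action `back` lowers $i$ when possible, and `swap` flips $b$. For $i<n$, action $w_{i+1}$ raises $i$ and the opposite bit sets $b=0$. One wrong bit merges the agents that started at $(0,0)$ and $(0,1)$. A test that separates them must therefore spell out the secret as it climbs, and the family needs $2^n$ tests.

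The geometry of the grid rules this out. Our tool is the value function of the uniformly random policy. Fix $1\le\ell\le N$ and set

$$\eta=\ell^{-2},\qquad \lambda=\frac4{4+\eta},\qquad p=e^{-2N/\ell},\qquad \delta=\frac{\eta p^2}{16}.$$

Let $W$ be an infinite sequence of independent uniform actions. Put $v(x)=\mathbb E\lambda^{\tau(x,W)}$, with $\lambda^\infty=0$ and $v(0)=1$.

**Lemma 1 (reach).** *In a gridworld with at most $N$ cells:*

*(a) every solvable state has $v(x)\ge p$;*

*(b) if the state $z$ is reachable from $x$, and $\tau_z$ is the first time that $W$ takes $x$ to $z$, then $\mathbb E\lambda^{\tau_z}\ge p/(N+1)^4$.*

The proof is in Appendix A.1. We next need a way to protect a difference once it has appeared. It turns out that one straight run is enough.

**Definition 4 (probe).** A *probe* is the empty sequence or a sequence $b^jc$ with $b,c\in\mathcal A$ and $0\le j<N$. For states of any two gridworlds, let

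$$d(x,y)=\max_{\text{probes }\pi}\big|\mathbb E\lambda^{\tau(x,\pi W)}-\mathbb E\lambda^{\tau(y,\pi W)}\big|.$$

There are at most $17N$ probes, and $d$ satisfies the triangle inequality.

**Lemma 2 (neighbors differ).** *Adjacent solvable states $x,x'$ of a gridworld with at most $N$ cells satisfy $d(x,x')\ge2\delta$.*

The proof is in Appendix A.2. The two lemmas suggest a construction: walk at random for a random time, make a random probe, and walk at random again.

**Theorem 1 (compact test sets).** *For $N\ge2$ and $1\le\ell\le N$, there is a test set complete for $N$ with horizon $O(N\ell+\ell^2\log N)$ and size $O(e^{6N/\ell}N^{10}\log N)$. In particular, $O(N^{10}\log N)$ tests of length $O(N^2\log N)$ suffice.*

The proof is in Appendix A.3.

## 4 The Limits of Test Sets

We now show that no selection can be both small and short. All our hard tasks are single corridors.

### 4.1 Corridors and Crossings

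A *corridor* is a sequence of distinct cells in which two cells are adjacent exactly when they are consecutive. For now we place no goal in it.

**Definition 5 (crossing).** Fix an action sequence and a finite corridor $C$ with at least two cells. A *crossing* is a time interval $(s,t]$ such that an agent placed on one end at time $s$ is on the other end at time $t$, and on neither end in between. It is *positive* if it runs from the first cell to the last, and *negative* otherwise. We write $r(C)$ for the greatest number of disjoint crossings whose signs alternate in time.

Crossings do not change when $C$ is translated or made part of a longer corridor. An agent that passes from one end of $C$ to the other performs a crossing on the way.

**Lemma 3 (no overtaking).** *Agents that execute the same actions in a corridor keep their weak order. Crossings of opposite signs are disjoint.*

*Proof.* To exchange order, two agents must swap adjacent cells, which requires opposite actions. Now suppose a positive and a negative crossing overlap. At the later starting time, the positive agent is weakly behind the negative one. At the earlier finishing time, one agent is on its target end. By the order, the other agent is there too. It has then returned to its starting end, a contradiction. ∎

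### 4.2 The Price of a Short Horizon

We build corridors from self-avoiding lattice paths that join the south-west and north-east corners of a box. Stretching such a path by a factor of two gives a corridor. We describe the paths and always mean the stretched corridors.

**Definition 6 (serpentine).** Let $C$ join $(1,1)$ to $(w,h)$ inside $[1,w]\times[1,h]$, with $w\le h$. If $w>h$, exchange the roles of the axes below. For $i\in\mathbb Z$, *lane $i$* is $C+(iw,0)$.

- For even $i$, join the north-east ends of lanes $i$ and $i+1$ along row $h+1$.
- For odd $i$, join their south-west ends along row $0$.

The result is an infinite corridor $Z$ that repeats every two lanes. For $m\ge2$, let $Z_m(C)$ be its part from the start of lane $0$ through lane $m-1$.

An agent in a serpentine crosses $C$ alternately forward and backward. The next lemma says that serpentines with different numbers of lanes have to share these alternations.

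**Lemma 4 (serpentine inequality).** *For every finite action sequence and every $M\ge2$,*

$$\sum_{m=2}^{M} r(Z_m(C))\le r(C)+M.$$

The proof is in Appendix A.4. We can now use a serpentine as the lane of a larger one, and repeat. The number of corridors of a given size obtained in this way is governed by $\rho=1.7286\ldots$, the solution of $\sum_{m\ge2}m^{-\rho}=1$.

**Proposition 1.** *Fix $1<\alpha<\rho$. For every $B\ge1$ there is a list of at least $B^\alpha$ corridors, each joining the south-west and north-east corners of a box with sides $O_\alpha(\sqrt B)$, such that any action sequence of length $t$ crosses at most $t$ entries of the list.*

The proof is in Appendix A.5. Joining many such corridors in series makes the success of any short test exponentially unlikely.

**Theorem 2 (short tests).** *For $1<\alpha<\rho$ there is $c_\alpha>0$ with the following property. If $k\ge N$, and $T$ is nonempty, control-preserving for $N$ and has horizon at most $k$, then*

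$$\log_2|T|\ge c_\alpha N(N/k)^{1/(\alpha-1)}-1.$$

**Corollary 1.** *An action sequence that takes an agent from one fixed corner to the opposite corner in every solvable $n\times n$ gridworld has length $\Omega(n^{3.45})$.*

Both are proved in Appendix A.6.

### 4.3 The Price of a Small Size

Long tests do not remove the need for many tests. Folding Example 1 repeatedly produces tasks that each need a test of their own.

**Theorem 3 (few tests).** *Every test set that is control-preserving for $N$ has size $\Omega(N)$, whatever its horizon.*

The proof is in Appendix A.7.

### Summary

Let $s(N,k)$ be the least size of a complete test set with horizon at most $k$, where $k\ge2N$. All sequences of length $2N$ form a complete set. This follows from the theorem of Moore (1956) that inequivalent states of deterministic machines with $2N$ states in total are separated within $2N-1$ steps.

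For the upper bound in the introduction, apply Theorem 1 with $\ell=\min(k/N,\,N/\log N)/K$, where $K$ is a large constant. If this $\ell$ is below $1$, use Moore's set. The lower bound is Theorem 2 with $\alpha=1.72$. Taking $\alpha$ slightly larger gives the second of the following conclusions.

1. At horizon $k=CN$, for any fixed $C\ge2$, the least size is $2^{\Theta(N)}$.
2. Polynomial size is possible at horizon $O(N^2/\log N)$, and requires horizon $\Omega(N^{1.72})$.

Both conclusions also hold for control-preserving sets.

## 5 Discussion of Related Work

**Predictive Representations.** Predictive state representations (Littman, Sutton and Singh, 2002) summarize a given system by a few core tests, which depend on that system. The bottom-up transfer of Vereecken et al. (2026) needs the same tests for every task, and they use all sequences up to a horizon. Our results concern this task-independent setting.

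**Testing Automata.** Moore's (1956) combination locks show that general deterministic machines need exponentially many tests. Example 2 is a variant of them. Freund et al. (1997) learn automata from random walks when the state labels are random. Here there is only one informative event, and it ends the episode. We know of no earlier polynomial bound for identifying arbitrary gridworlds from this event alone.

**Blind Maze Solving.** Combining random walks with a union bound goes back to Aleliunas et al. (1979). Funke, Nusser and Storandt (2017) study sequences that solve all grid mazes of a given size, and give a cubic upper bound. David and Tiba (2018) and Timperi, LaValle and LaValle (2024) study infinite sequences that solve whole families of mazes. These works concern reaching the goal, whereas Theorem 1 must also keep different states from merging. We know of no lower bound before Corollary 1 that is superlinear in the area of the maze.

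**Reflecting Sequences.** Counting alternating end-to-end passages, and amplifying a loss recursively, are ideas of Tompa (1992), developed further by Buss and Tompa (1995) and Dai and Flannery (1996). Their superlinear bounds concern arbitrarily labelled chains, which need not be drawable in the plane. Lemma 4 allows arbitrary periodic connections between lanes, which is what makes a planar construction possible. Its proof adapts the classical estimate behind Poincaré's rotation number. The constant $\rho$ is Kalmár's (1931) growth exponent for ordered factorizations. Gawrychowski et al. (2018) use the same recurrence to bound the size of universal trees.

## 6 Conclusion and Future Work

For single-goal deterministic gridworlds, a polynomial selection of predictions can replace the full OPSR without changing the abstraction. Any such selection must contain action sequences much longer than any shortest path in the task.

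Our exponents do not match. The least size at unrestricted horizon lies between order $N$ and order $N^{10}\log N$. The exponent of the horizon needed for polynomial size lies between $\rho$ and $2$. The bounds are asymptotic and offer no saving for six-cell tasks. The lower bounds also leave room for other designs: adaptively chosen tests, predictions under random or reactive behavior, and skills steered by a controller that sees the ground state.

## Appendix A: Proofs

### A.1 Lemma 1 (reach)

We use Kirchhoff's forest formula, a case of the all minors matrix tree theorem (Chaiken, 1982). Let $K$ be a finite connected graph with a vertex $z$ and vertex weights $\kappa_x>0$. Suppose $f(z)=1$ and

$$\sum_{y\sim x}(f(x)-f(y))+\kappa_xf(x)=0\qquad(x\ne z).$$

Consider pairs $(J,F)$, where $J\subseteq K\setminus\{z\}$ and $F$ is a spanning forest with exactly one vertex of $J\cup\{z\}$ in each tree. Give such a pair weight $\prod_{y\in J}\kappa_y$. Then $f(x)$ is the fraction of the total weight on pairs in which $x$ and $z$ share a tree.

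Suppose $|K|\le N$ and $\kappa_x=\eta+g_x$, where $g_x\in\{0,1\}$ and $\sum_xg_x\le g$. Let $t_K$ be the number of spanning trees. The pairs with $J=\emptyset$ show that the numerator of the fraction is at least $t_K$.

A forest with $j+1$ trees arises by deleting $j$ edges from some spanning tree, so there are at most $t_KN^j/j!$ such forests. Also, $\prod_x(1+\kappa_xX)$ is coefficientwise at most $(1+X)^ge^{\eta NX}$. The total weight is therefore at most

$$t_K\sum_{i,n\ge0}\binom gi\frac{(\eta N)^n}{n!}\frac{N^{i+n}}{(i+n)!}
\le t_K(N+1)^g\sum_{n\ge0}\frac{(N/\ell)^{2n}}{(n!)^2}
\le \frac{t_K(N+1)^g}{p}.$$

Hence $f\ge p/(N+1)^g$.

For (a), take $K$ to be the component of the goal, with $z=0$ and $g=0$. For (b), take $K$ to be the component of $x$ in $G\setminus\{0\}$, and let $g_y=1$ at the at most four neighbors of the goal. In both cases the displayed linear equation is the Bellman equation, since $4/\lambda=4+\eta$. ∎

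### A.2 Lemma 2 (neighbors differ)

By symmetry, let $x'=x+e_1$. Put $\varepsilon=\eta p/8$, and suppose $d(x,x')<2\delta=p\varepsilon$. Probes have length at most $N$, and $\lambda^N\ge e^{-\eta N/4}\ge p$. Consequently,

$$|v(x\pi)-v(x'\pi)|<\varepsilon \tag{1}$$

for every probe $\pi$ under which neither agent enters the goal before the last action.

Suppose a vertical run of length less than $N$ takes $(x,x')$ to states $(z,z')$ with $z'=z+e_1$. Apply (1) to this run, and to the run followed by $-e_1$. Both horizontal actions then change $v(z)$ by less than $\varepsilon$ in absolute value. The Bellman equation and Lemma 1 give

$$\sum_a\big(v(za)-v(z)\big)=\eta v(z)\ge8\varepsilon,$$

so

$$\sum_{b=\pm e_2}\big(v(zb)-v(z)\big)>6\varepsilon. \tag{2}$$

Using (2) at $z=x$, choose a vertical action $b$ with $v(xb)-v(x)>3\varepsilon$. We claim that for every $j\ge0$, the run $b^j$ takes the pair to the states $z=x+jb$ and $z'=x'+jb$, and that $v(zb)-v(z)>3\varepsilon$.

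Assume this for $j$. Then $zb\ne z$, so $x,\dots,x+(j+1)b$ are all cells and $j+1<N$. By (1),

$$v(z'b)>v(zb)-\varepsilon>v(z)+2\varepsilon>v(z'),$$

so the second agent also moves. Neither new cell is the goal. Otherwise their values would differ by at least $1-\lambda\ge\eta/5>\varepsilon$, contrary to (1).

Now (2) applies at $z+b$. There the action $-b$ lowers $v$, so $b$ raises it by more than $6\varepsilon$. This proves the claim for all $j$, which is impossible in a finite gridworld. ∎

### A.3 Theorem 1 (compact test sets)

Fix inequivalent states $x,y$ and run the same $W$ from both. Let $S$ be the first time at which neither agent is at the goal and their states have $d\ge\delta$. We first show that

$$\mathbb E\lambda^S\ge q:=\frac{p}{5(N+1)^4}. \tag{3}$$

At least one of the states is solvable. If the other is not, the empty probe gives $d(x,y)\ge p\ge\delta$, so $S=0$. Suppose both are solvable.

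**A local difference suffices.** Call a step from states $(z,z')$ under action $a$ *discordant* if exactly one agent enters the goal, or exactly one is blocked.

- If exactly one enters the goal, the probe $a$ gives $d(z,z')\ge\lambda(1-\lambda)\ge\delta$.
- Otherwise, say $za\ne z$ and $z'a=z'$. Lemma 2 gives $2\delta\le d(z,za)\le d(z,z')+d(za,z'a)$.

In both cases, $S$ is at most the time of the discordant step.

**A local difference is found.** Since $x$ and $y$ are inequivalent, some action sequence has a discordant step. Let its first such step use action $a$, with the first agent at $z$.

Under any sequence, the two agents have equal displacements until the first discordant step. So if $W$ takes the first agent to $z$ and then plays $a$, a discordant step has occurred by then. Lemma 1(b) and $\lambda/4\ge1/5$ now give (3).

**A random test.** Choose $L=O(N\ell+\ell^2\log N)$ with $\lambda^L\le\min(q,\delta)/2$. By (3), $\Pr(S<L)\ge q/2$. Draw $t$ uniformly from $\{0,\dots,L-1\}$. Form a test from the first $t$ actions of $W$, a uniform probe, and $L$ fresh uniform actions.

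With probability at least $q/(34LN)$, we have $t=S$ and the probe attains the maximum defining $d$. Condition on this, measure time from the start of the probe, and extend the fresh actions forever. The hitting times satisfy $\mathbb E|\lambda^\tau-\lambda^{\tau'}|\ge\delta$. If the finite test does not separate the agents, the quantity inside this expectation is at most $\lambda^L\le\delta/2$. It is always at most $1$. Thus the test separates $x$ and $y$ with overall probability at least

$$\theta=\frac{q\delta}{68LN}.$$

**All pairs at once.** A connected set of between $2$ and $N$ cells containing $0$ is the trace of a lattice walk of length $2N$ from $0$. Hence there are at most $N16^N+1\le32^N$ equivalence classes, and fewer than $e^{7N}$ pairs of them. By the union bound, $\lceil8N/\theta\rceil$ independent tests form a complete set with probability at least $1-e^{-N}$.

Their horizon is at most $2L+N$. Their number is

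$$O(LN^6\ell^2p^{-3})=O(e^{6N/\ell}N^{10}\log N).\qquad∎$$

### A.4 Lemma 4 (serpentine inequality)

Let $u$ be the action sequence. The counts $r$ always refer to $u$. For the analysis, extend $u$ to an infinite sequence that crosses $C$ back and forth forever.

**Epochs.** Sort the crossings of $C$ by starting time and group them into maximal runs of equal sign. By Lemma 3, all crossings in a group end no later than the next group begins. So there are times $0=t_0<t_1<\cdots$ such that group $i$ lies in the *epoch* $(t_{i-1},t_i]$.

Let $R$ be the last epoch containing a crossing completed within $u$. If there is none, all counts vanish. Choosing that crossing and one from each earlier epoch shows that $R\le r(C)$.

**Indices.** A *junction* of $Z$ is the connecting path between two lanes, including their end cells. Number the junctions so that lane $i$ joins junctions $i$ and $i+1$. In a positive epoch, lanes can be crossed only from even to odd junctions, and we call the even numbers *sources*. In a negative epoch, the odd numbers are the sources.

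The *index* of an agent at time $t$ is the number of the first junction it occupies at or after time $t$. It exists, because any later crossing of $C$ forces an agent inside a lane to one of the lane's ends. Indices have three properties:

- At a fixed time, the index is nondecreasing in the position along $Z$, by Lemma 3.
- Translating an agent by one period raises its index by $2$.
- The index changes only on the first step of a lane crossing, and then moves by $\pm1$ away from a source. In particular, it changes at most once per epoch.

**Displacements.** A *window* is an interval $I=[i,j]$ with integers $0\le i\le j\le R$. For $i<j$, call an agent *admissible* for $I$ if it is placed either

- on any cell at time $t_i$; or
- at a time in $[t_i,t_{i+1})$, with an index that is a source of epoch $i+1$.

Its *displacement* is its index at time $t_j$ minus its initial index. Let $D^+(I)$ be the largest displacement, and $D^-(I)$ the negative of the smallest. Set $D^\pm([i,i])=0$. We claim

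$$D^\pm([i,j])\le j-i,\qquad D^\pm([i,l])\le D^\pm([i,j])+D^\pm([j,l]), \tag{4}$$

$$0\le D^+(I)+D^-(I)\le2. \tag{5}$$

The first part of (4) holds because an index changes at most once per epoch. The second follows by cutting a trajectory at time $t_j$. The lower bound in (5) is immediate.

For the upper bound, take any two admissible agents. Translate the second by whole periods so that its initial index exceeds that of the first by $1$ or $2$. Their indices are still strictly ordered at the later of their starting times. This is clear if they start together, or if the earlier agent does not start at a source. Otherwise both start at sources, so their initial indices differ by $2$, and the earlier one has changed by at most $1$.

The first agent therefore stays weakly behind the second, and its displacement exceeds that of the second by at most $2$. This proves (5).

**Witnesses.** Take $r(Z_m(C))$ alternating crossings of $Z_m(C)$. To a crossing that spans epochs $i+1,\dots,j$, assign the window $[i,j]$ with the crossing's sign. We call this a *witness*.

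The crossing starts with a lane crossing, so its agent is admissible. It also ends with a lane crossing, so $j\le R$ and the index does not change again in epoch $j$. Hence a witness $J$ of sign $\pm$ has $D^\pm(J)\ge m$.

Each crossing after the first starts by crossing the lane in which the previous one ended, in the opposite direction. This happens in a later epoch. So the witnesses have disjoint interiors.

**Partitions.** A *signed partition* with $n\ge1$ pieces consists of cuts $0=i_0\le\dots\le i_n=R$ and alternating signs on the windows between them. Its *score* is the sum of the corresponding values $D^\pm$. For an integer $c\ge0$, let

$$\Phi(c)=\max\,(\text{score}-cn).$$

By (4), $\Phi(0)\le R$. Taking a single piece and using (5) gives $\Phi(c)\ge-c$.

Fix $m\ge2$ and put $c=m-1$. Among the maximizers of $\Phi(c)$, take one with the most pieces. One exists because $c\ge1$ and scores are bounded.

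No witness lies inside a piece of the opposite sign. Indeed, suppose a negative witness $J$ lies in a positive piece; the other case is symmetric. Split that piece into three, with signs $+,-,+$ and middle part $J$. By (4) and (5), the score increases by at least

$$D^-(J)-D^+(J)\ge2D^-(J)-2\ge2c.$$

This would give a maximizer with more pieces.

It follows that the interior of every witness meets a piece of its own sign: either the witness lies in one piece, or its interior contains a cut. The witnesses are ordered and alternate in sign, so $n\ge r(Z_m(C))$. Using the same partition with $c-1$ gives

$$\Phi(m-2)\ge\Phi(m-1)+r(Z_m(C)).$$

Summing over $m=2,\dots,M$ proves the lemma. ∎

### A.5 Proposition 1

**Geometry.** We extend $Z_m(C)$ to a corner-to-corner path $\widehat Z_m(C)$. In the coordinates of Definition 6, prepend $(1,0)$.

- If $m$ is odd, continue from $(mw,h)$ one step right and one step up.
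- If $m$ is even, continue from $((m-1)w+1,1)$ down to row $0$, right to column $mw+1$, and up to row $h+1$.

The result is self-avoiding and has a box of $(mw+1)\times(h+2)$ points. Each of its crossings contains a crossing of $Z_m(C)$ with the same sign, so Lemma 4 also holds for $\widehat Z_m$.

Start from the path $C_0$ through $(1,1),(2,1),(2,2)$ and apply these operations with $m_1,\dots,m_j\in\{2,\dots,M\}$. Each step multiplies the area by at most $m(1+2/w)^2$, where $w$ is the shorter side. That side at least doubles every two steps, so the values $1/w$ sum to at most $2$. Before stretching, we therefore have

$$\text{area}\le4e^8\,m_1\cdots m_j. \tag{6}$$

The ratio of the sides stays at most $M$. Indeed, if $w\le h\le Mw$, then $mw+1\le M(h+2)$ and $h+2\le M(mw+1)$.

**The list.** Since $\alpha<\rho$, we can fix $M$ with $\sum_{m=2}^Mm^{-\alpha}\ge1$. Grow a tree with root $C_0$ in which the children of $C$ are $\widehat Z_2(C),\dots,\widehat Z_M(C)$. Stop a branch as soon as $m_1\cdots m_j\ge B$.

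The number $f(B)$ of leaves is $1$ for $0<B\le1$, and is $\sum_{m=2}^Mf(B/m)$ otherwise. By induction, $f(B)\ge B^\alpha$. Our list contains $\widehat Z_2(C)$ for every leaf $C$. The products at the leaves are below $MB$, so all boxes have sides $O_\alpha(\sqrt B)$.

**Counting crossings.** Suppose $u$ has length $t$ and crosses $n$ entries. A crossing of $\widehat Z_2(C)$, in either direction, contains a positive crossing of $C$ followed by a negative one. Under $K$ repetitions of $u$, each of the $n$ corresponding leaves thus has $r(C)\ge2K$.

Apply Lemma 4 to this repeated sequence at all $Q$ internal nodes of the tree. We get

$$2Kn\le r(C_0)+MQ\le Kt+MQ.$$

Letting $K\to\infty$ gives $n\le t/2$. ∎

### A.6 Theorem 2 (short tests) and Corollary 1

After stretching, $C_0$ goes two steps right and then two steps up. Call its second cell $o$ and its third cell $o'$.

Draw $n$ independent uniform entries from the list in Proposition 1. Append them to $C_0$ diagonally, so that consecutive boxes share only a corner, and put the goal on the last cell. The resulting corridor has at most $KnB$ cells, where $K\ge1$ depends only on $\alpha$.

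Fix a test of length at most $k$. Put $\sigma_0=0$. Let $\sigma_i$ be the earliest finishing time of a crossing of entry $i$ that starts at or after $\sigma_{i-1}$, or $\infty$ if there is none. The test can reach the goal from $o$ or $o'$ only if $\sigma_n\le k$.

Call entry $i$ *fast* if $\sigma_i$ is finite and $\sigma_i-\sigma_{i-1}\le B^\alpha/8$. The time $\sigma_{i-1}$ depends only on the earlier entries. Conditional on those entries, Proposition 1 shows that entry $i$ is fast with probability at most $1/8$.

If $k\le nB^\alpha/16$, reaching the goal requires at least $n/2$ fast entries. This has probability at most $2^n8^{-n/2}=2^{-n/2}$. If also $|T|<2^{n/2}$, some corridor therefore has

$$\phi_T(o)=\phi_T(o')=(\infty,\dots,\infty).$$

The unique optimal action is right at $o$ and up at $o'$, so $T$ is not control-preserving.

Choose $B=(32Kk/N)^{1/(\alpha-1)}$ and $n=\lfloor N/(KB)\rfloor$. If $n\ge1$, then $n\ge N/(2KB)$, which gives $k\le nB^\alpha/16$. Hence $\log_2|T|\ge n/2$, and this is trivially true when $n=0$. Theorem 2 follows.

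For Corollary 1, take $\alpha=1.725$ and let $B$ be a small constant times the area of the grid. Every entry of the list then fits inside the grid with a margin. Place it at the south-west corner, and extend its other end right and then up to the north-east corner. A sequence that solves all these gridworlds crosses every entry, so its length is at least $B^\alpha$. ∎

### A.7 Theorem 3 (few tests)

A *rooted corridor* is the part of a corner-to-corner corridor between a marked cell, its *root*, and one of the two ends, its *tip*. An action sequence *escapes* it if there is a crossing from root to tip that starts at time $0$.

We construct a list of $2^j$ rooted corridors of which any sequence escapes at most one. For $j=0$, take the part of $C_0$ from $o$ to the north-east end.

Given a rooted corridor $P$ inside $C$, join two translates of $C$ at the tip of $P$. If the tip is the north-east end, use $\widehat Z_2(C)$. Otherwise, rotate by a half turn, apply $\widehat Z_2$, and rotate back. The new corridor contains two translates of $P$, with roots $o_1$ and $o_2$.

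Let $P_1$ run from $o_1$ through $o_2$ to the end beyond. Let $P_2$ run from $o_2$ through $o_1$ to the other end. Both begin with a translate of $P$, so escaping either implies escaping $P$. Escaping both would give opposite crossings of the stretch between $o_1$ and $o_2$, both starting at time $0$. Lemma 3 forbids this, which completes the induction.

Turn each rooted corridor into a gridworld by keeping only its own cells and placing the goal at its tip. By (6), it has $O(2^j)$ cells. It starts with the dead end $o$ and its neighbor $o'$, which need different actions.

Suppose a test $u$ separates these two states. By Lemma 3, the agent from $o'$ must reach the goal without visiting $o$. Otherwise the agents either merge or both miss the goal. Thus the sequence $e_1u$ escapes the corridor.

Each test therefore separates $o$ and $o'$ in at most one of the $2^j$ gridworlds, and a control-preserving set has size at least $2^j$. Choosing the largest $j$ that fits within $N$ cells gives $|T|=\Omega(N)$. ∎
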